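# The Exact Price of Blockwise Pivoting in Rank-Revealing QR Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Khoo and Zhao introduced a blockwise column-pivoted QR factorization (CPQR) for joint community detection and orthogonal group synchronization, and proposed it as a general tool for block matrices. We determine how well any polynomial-time version of this tool can perform. Suppose that a matrix has $Kd$ rows, and that its best $K$ block columns of width $d$ have condition number $\kappa_*$. Matching $\kappa_*$ up to a polynomial factor takes $\Theta(\sqrt d\,K)$ block pivots for matrices with orthonormal rows, and $\Theta(dK)$ for general matrices. More generally, we find the number of pivots needed to reach $\kappa_*^\alpha$, for every $\alpha\ge1$ and every $d$, up to an absolute constant. The answer is a step function of $\alpha$ that jumps only at integers. The upper bounds come from a new randomized pivoting algorithm. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

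## 1 Introduction

Column-pivoted QR factorization is a simple way to turn a spectral embedding into a clustering [1]. When every node also carries an element of $\mathrm O(d)$, a node corresponds to $d$ columns, and pivoting must keep them together. For this purpose Fan, Khoo and Zhao [2] designed a blockwise CPQR, which repeatedly selects the block column with the largest residual Frobenius norm. They apply it to a matrix with $Kd$ orthonormal rows, and prove that it succeeds for $K=2$ in a random model where this matrix is blockwise close to a cluster indicator. They also suggest using the factorization on other block matrices.

The purpose of pivoting is to make the leading factor well conditioned. For $d=1$, the greedy rule can be replaced by an efficient rule that is within a polynomial factor of optimal on every input [3]. In this work we ask how far the blockwise rule can be improved in the same direction.

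We allow an algorithm to select $\rho K$ blocks, and ask for condition number $\mathrm{poly}(n)\,\kappa_*^\alpha$. Here $n$ is the number of blocks, and $\kappa_*$ is the best value attainable with $K$ of them. The table gives the smallest $\rho$ achievable in polynomial time, up to absolute constants.

| Exponent | Orthonormal rows | General matrices |
|---|---|---|
| $1\le\alpha<2$ | $\sqrt d$ | $d$ |
| $2\le\alpha<3$ | $d^{1/3}$ | $\sqrt d$ |
| $k\le\alpha<k+1\le\ln d$ | $k\,d^{1/(k+1)}$ | $k\,d^{1/k}$ |
| $\alpha\ge\ln d$ | $\ln d$ | $\ln d$ |

### 1.1 Related work and our contributions

Scalar rank-revealing factorizations are well understood [3, 4], including for matrices with orthonormal rows [5]. For prescribed blocks, Oswal et al. [6] give sampling guarantees that depend on the stable ranks of the blocks. The closest work is [7], which obtains rank-revealing bounds at order $r$ with $r$ blocks by running a scalar method and keeping the blocks of its pivots. In our setting $r=Kd$, so this gives $\rho=d$. We show that this order is optimal for general matrices, and that it falls to $\sqrt d$ for orthonormal rows.

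Maximizing the smallest singular value is also known as E-optimal design. Brown, Laddha and Singh [8] approximate it under matroid constraints in constant dimension, and Bansal and Xu [9] prove strong hardness under partition constraints. These results concern single vectors and an exact budget. At the other extreme, asking only for full rank is a covering problem. Its $\ln d$ threshold is essentially that of set cover [10, 11], and we do not regard this endpoint as new.

We borrow several techniques. The algorithm combines Clarkson's reweighting [12] with the exchangeability argument for leverage scores of Cohen et al. [13]. The lower bound uses random sparsification of Label Cover as in [14], the set systems of [10], and the cancelling incidence vectors of [15].

Our contributions are the following. (1) We give a pivoting algorithm that attains every entry of the table. (2) We prove matching lower bounds, using a gadget built from polynomial multiplication that turns a violated constraint into a singular value of size $t^{k+1}$. (3) We give explicit inputs on which the greedy rule of [2] fails.

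### 1.2 Organization

Sections 2 and 3 define the factorization and the problem. Section 4 presents the algorithm, Section 5 states the theorems and outlines their proofs, and Section 6 concludes. Complete proofs are in the appendices.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$. The operator norm is $\|\cdot\|$, the pseudoinverse of $M$ is $M^+$, and $\mathbf e_i$ is a standard basis vector. For a block matrix $X=[X_1,\dots,X_n]$ and $S\subseteq[n]$, the matrix $X_S$ consists of the blocks indexed by $S$. We set
$$\sigma_{\min}(Y)=\min_{\|y\|=1}\|Y^\top y\|,$$
which is positive exactly when $Y$ has full row rank.

## 2 Preliminaries

**Definition 2.1 (Blockwise CPQR with $s$ pivots).** Let $X\in\mathbb R^{Kd\times nd}$ have $n$ block columns of width $d$. A blockwise CPQR with $s$ pivots is a factorization
$$X(\Pi\otimes I_d)=Q[R_1,R_2],$$
where $\Pi$ is an $n\times n$ permutation matrix, $Q$ is orthogonal, and $R_1\in\mathbb R^{Kd\times sd}$ is upper trapezoidal.

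The definition in [2] is the case $s=K$. If $S$ is the set of pivots, then $R_1$ has the singular values of $X_S$, so only the choice of $S$ matters. The *greedy rule* of [2] projects out the columns already selected and takes the block whose residual has the largest Frobenius norm.

**Definition 2.2 (Label Cover).** An instance is a bipartite multigraph $(U,V,E)$ with a map $\pi_e:[m]\to[m]$ on each edge. A labeling $a:U\cup V\to[m]$ satisfies $e=(u,v)$ if $\pi_e(a_u)=a_v$. The instance is satisfiable if some labeling satisfies every edge.

## 3 Problem setup

Define
$$\kappa(S)=\frac{\|X\|}{\sigma_{\min}(X_S)},\qquad \kappa_*=\min_{|S|=K}\kappa(S).$$
We use $\kappa_*$ as the benchmark because good pivots need not exist when $d\ge2$. For example, all blocks may have rank one.

**Definition 3.1 (Pivoting rule).** Fix $d$ and a class of matrices. A *$(\rho,\alpha)$-rule* is a randomized polynomial-time algorithm with the following property, for some constant $C$. On every rational input in the class with $\kappa_*<\infty$, it returns with probability at least $2/3$ a set $S$ such that
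$$|S|\le\rho K,\qquad \kappa(S)\le Cn^C\kappa_*^\alpha .$$
For $\alpha=\infty$, the second requirement is replaced by $\kappa(S)<\infty$.

The greedy rule is far from such a guarantee.

**Proposition 3.2.** There are matrices with orthonormal rows that have the following properties.

1. Here $d=2$, $K=3$, $\kappa_*\le2$, and every block is a multiple of an isometry. The greedy rule returns a singular $R_1$.
2. Here $K$ and $d$ are arbitrary and $\kappa_*\le\sqrt{d+2}$. The greedy rule needs $Kd$ pivots to reach full rank.

*Proof.* For (1), take the blocks $[\mathbf e_1,\mathbf e_2]/\sqrt2$ and $[\mathbf e_3,\mathbf e_4]/\sqrt2$, together with $[\mathbf e_i,\mathbf e_l]/2$ for $i\le4$ and $l\in\{5,6\}$. The pairs $12,35,46$ show that $\kappa_*\le2$. The greedy rule first selects $12$ and $34$, and no block contains both $\mathbf e_5$ and $\mathbf e_6$.

For (2), split $I_{Kd}/\sqrt{d+2}$ into $K$ blocks. For each $i\le Kd$, add a block whose only nonzero column is $\sqrt{(d+1)/(d+2)}\,\mathbf e_i$. An unselected block of the second kind always has the largest residual. ∎

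A similar contrast between spiked and flat blocks appears in [7].

## 4 Algorithm

Let $d\ge2$. The integer $k\ge0$ controls the tradeoff, and $\delta\in(0,1)$ controls the failure probability.

> **Algorithm 1: Blockwise pivoting in stages**
>
> **Input:** $X\in\mathbb R^{Kd\times nd}$, $k$, $\delta$. Set $T=\lceil4Kd^{1/(k+1)}\rceil$ and $Y^{(0)}=X$.
>
> 1. (Block stages) For $l=1,\dots,k$, apply Algorithm 2 to $Y^{(l-1)}$ to obtain $(S_l,W_l)$, and set $Y^{(l)}=W_l^\top Y^{(l-1)}$. If no rows remain, go to the output.
> 2. (Scalar stage) Apply strong rank-revealing QR (Theorem A.1) to $Y^{(k)}$. Let $S_{k+1}$ be the set of blocks containing its pivots.
>
> **Output:** $S=\bigcup_lS_l$.

> **Algorithm 2: Reweighted block sampling**
>
> **Input:** $Y=[Y_1,\dots,Y_n]$ with $r$ rows, $K$, $T$, $\delta$. Set $q=\lfloor4Kr/T\rfloor$ and $\omega_i=1$ for all $i$. Write $M_S=Y_SY_S^\top$.
>
> Repeat $J=\lceil3T\ln(n/\delta)\rceil$ times:
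>
> 1. Draw $T$ independent indices with probabilities proportional to $\omega$. Let $S$ be the set of indices drawn.
> 2. Set $\ell_i(S)=\operatorname{Tr}(Y_i^\top M_{S\cup\{i\}}^+Y_i)$ for $i\notin S$, and $\ell_i(S)=0$ for $i\in S$.
> 3. Multiply each $\omega_i$ by $1+\ell_i(S)/r$.
>
> **Output:** the drawn set $S$ that maximizes the $(q+1)$-th smallest eigenvalue of $M_S$, and a matrix $W\in\mathbb R^{r\times q}$ of orthonormal eigenvectors for its $q$ smallest eigenvalues.

### 4.1 Algorithm motivation

The leverage scores of any collection of blocks sum to at most $r$. A fresh sample therefore has expected score at most $r/T$ against $T$ earlier samples. On the other hand, if $M_S$ has many small eigenvalues, then the $K$ optimal blocks have a large total score. Their weights would then outgrow the total weight, which is impossible.

Thus $T$ blocks leave only $O(Kr/T)$ poorly represented directions. For $k=1$, the scalar stage spends one block on each remaining direction. The total is $T+O(K^2d/T)$, which is smallest when $T$ has order $K\sqrt d$.

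### 4.2 Complexity

Each block stage computes $O(nJ)$ pseudoinverses and eigendecompositions of order at most $Kd$. The arithmetic cost is therefore polynomial in $n,d,k$ and $\ln(1/\delta)$.

For fixed $k$ and $\delta$, the bit complexity is also polynomial. If $X$ has bit length $b$ and $\kappa_*<\infty$, then $\kappa_*\le2^{\mathrm{poly}(b)}$. Scores of a rational matrix can be computed exactly. The eigenvectors enter the analysis only through their orthonormality and inequality (A.1), and an error of $2^{-\mathrm{poly}(b)}$ in these costs only a constant factor.

## 5 Analysis

### 5.1 Main theorems

For $j\in\{1,2,\dots,\infty\}$, let
$$g_j(d)=\min\{\,i\,d^{1/i}: i\text{ an integer},\ 1\le i\le j\,\}.$$
This equals $jd^{1/j}$ when $j\le\ln d$, and has order $\ln d$ for larger $j$.

**Theorem 5.1 (Performance guarantee).** Let $d\ge2$ and $\kappa_*<\infty$. With probability at least $1-k\delta$, Algorithm 1 returns a set $S$ with
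$$|S|\le5(k+1)d^{1/(k+1)}K,\qquad \kappa(S)\le2d\sqrt{Kn}\,(5\kappa_*)^k\,\frac{\|X\|}{\sigma_{\min}(X)}.$$

**Theorem 5.2 (Lower bound).** There is an absolute constant $c>0$ such that the following holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Let $d\ge2$, $j\in\{1,2,\dots,\infty\}$ and $\rho\le c\,g_j(d)$.

1. Matrices with orthonormal rows admit no $(\rho,\alpha)$-rule with $\alpha<j$.
2. General matrices admit no $(\rho,\alpha)$-rule with $\alpha<j+1$.

For $j=\infty$, both statements include $\alpha=\infty$.

**Corollary 5.3 (Optimal tradeoff).** Let $d\ge2$ and $\alpha\in[1,\infty]$. Put $j=\lfloor\alpha\rfloor+1$ for matrices with orthonormal rows, and $j=\lfloor\alpha\rfloor$ for general matrices. Then a $(5g_j(d),\alpha)$-rule exists. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $(c\,g_j(d),\alpha)$-rule exists.

*Proof.* The ratio $\|X\|/\sigma_{\min}(X)$ equals $1$ for orthonormal rows, and is at most $\kappa_*$ in general. Apply Theorem 5.1 with $k+1$ equal to the minimizer in the definition of $g_j(d)$, and with $\delta=1/(3k+3)$. The second claim is Theorem 5.2. ∎

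### 5.2 The sketch of proof

Section 4.1 outlined the upper bound. The lower bound has three steps.

**• Step 1: Encode labels as blocks.** We use Label Cover instances of degree at most $w=O(\rho)$. Each vertex and label give one block, so a set of pivots assigns a list of labels to each vertex. In the unsatisfiable case, any $\rho K$ pivots leave more than $\rho K$ edges whose lists are short and inconsistent.

**• Step 2: Turn inconsistency into a small singular value.** Each edge receives a space of polynomials of degree at most $k$, and each label $c$ receives a linear form $\varphi_c$. One endpoint contributes multiples of $\varphi_c+t$, and the other contributes multiples of $\varphi_c$. Monomials of degree $k$ are supplied at scale $t$.

Equal labels then generate every direction at scale $t$. For short disjoint lists, all the selected affine forms have a common zero of size $O(t)$. Evaluation at that zero is a null vector up to an error $O(t^{k+1})$. These spaces fit into blocks of width about $w\binom{w+k}{k}$, which gives the threshold $(k+1)d^{1/(k+1)}$.

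**• Step 3: Complete the matrix.** To make the rows orthonormal, we add blocks of rank one. Each can remove only one of the many approximate null vectors. For general matrices, we instead attach one global linear test, which gains another factor of $t$.

## 6 Discussion and conclusion

Blockwise CPQR can be made to match the best $K$ pivots up to a polynomial factor. For eigenvector matrices such as those used in [2], this requires oversampling by a factor of order $\sqrt d$. Accepting the weaker bound $\kappa_*^{1.99}$ does not change this order, whereas accepting $\kappa_*^2$ reduces it to $d^{1/3}$.

These are worst-case statements, so they do not conflict with the guarantee of [2] for its random model. The constant $c$ is small, and Theorem 5.2 has content only for large $d$. We leave open the sharp constants, and whether a deterministic algorithm attains Theorem 5.1.

## Appendix A. Proof of the main theorems

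### A.1 Important technical ingredients

We use two published results.

**Theorem A.1 (Gu and Eisenstat [3]).** Given $Y\in\mathbb R^{r\times n'}$ of rank $r$, one can find in polynomial time $r$ columns whose smallest singular value is at least $\sigma_{\min}(Y)/\sqrt{1+4r(n'-r)}$.

**Theorem A.2 (PCP theorem and parallel repetition [16, 17, 18]).** There is an absolute constant $\gamma\in(0,1]$ such that the following holds for every fixed power $m$ of $7$. Given a Label Cover instance with $m$ labels on a regular graph, it is NP-hard to distinguish the satisfiable case from the case in which every labeling satisfies at most an $m^{-\gamma}$ fraction of the edges.

The usual statement has a biregular graph, with degrees $D_U$ and $D_V$. Taking $D_U$ copies of each vertex of $U$ and $D_V$ copies of each vertex of $V$, and joining all copies of adjacent vertices, makes it regular without changing the optimum. We call the two cases YES and NO.

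The lemmas stated below are proved in Appendix B.

### A.2 Proof of Theorem 5.1

**Lemma A.3.** Suppose that $T>4K$, and that $\sigma_{\min}(Y_{S_*})\ge\sigma>0$ for some set $S_*$ of size $K$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies
$$M_S\succeq\tfrac12\sigma^2(I-WW^\top).\tag{A.1}$$

*Proof of Theorem 5.1.* Scale so that $\|X\|=1$, and put $D=d^{1/(k+1)}$. Each block stage divides the number of rows by at least $D$. Thus $Y^{(k)}$ has at most $KD$ rows, and
$$|S|\le kT+KD\le5(k+1)KD.$$

Each $Y^{(l)}$ has the form $W^\top X$, where $W$ has orthonormal columns. Hence $\|Y^{(l)}\|\le1$, $\sigma_{\min}(Y^{(l)})\ge\sigma_{\min}(X)$, and Lemma A.3 applies with $\sigma=1/\kappa_*$. With probability at least $1-k\delta$, (A.1) holds at all stages. Assume that it does, and put $\tau=1/(\sqrt2\kappa_*)$.

Let $S_{>l}=\bigcup_{i>l}S_i$ and $s_l=\sigma_{\min}(Y^{(l)}_{S_{>l}})$, with $s_l=1$ if $Y^{(l)}$ has no rows. If the scalar stage is reached, Theorem A.1 gives
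$$s_k\ge\frac{\sigma_{\min}(X)}{2d\sqrt{Kn}}.$$

Fix $l\ge1$ and write $Y=Y^{(l-1)}$. Split a unit vector as $y=y_1+y_2$, with $y_1$ in the range of $W_l$ and $y_2$ orthogonal to that range. Put $\mu=\|Y_{S_{>l-1}}^\top y\|$. The blocks in $S_l$ and those in $S_{>l}$ give, respectively,
$$\mu\ge\tau\|y_2\|,\qquad \mu\ge s_l\|y_1\|-\|y_2\|.$$
Since $s_l,\tau\le1$,
$$1\le\|y_1\|+\|y_2\|\le\frac{\mu+\mu/\tau}{s_l}+\frac\mu\tau\le\frac{3\mu}{s_l\tau}.$$
Therefore $s_{l-1}\ge s_l\tau/3\ge s_l/(5\kappa_*)$. Iterating this bound and using $\kappa(S)=1/s_0$ completes the proof. ∎

### A.3 Proof of Theorem 5.2

Let $C_0=\lceil160/\gamma\rceil$. For an integer $\rho\ge1$, put
$$\Delta=C_0\rho,\qquad w=100\Delta,$$
and let $m$ be the least power of $7$ with $m\ge2^w$.

A *list assignment* is a set $\mathcal L\subseteq(U\cup V)\times[m]$, and $\mathcal L(x)$ denotes its set of labels at the vertex $x$. An edge $e=(u,v)$ is *free* if
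$$\pi_e(\mathcal L(u))\cap\mathcal L(v)=\emptyset\quad\text{and}\quad|\mathcal L(u)|+|\mathcal L(v)|\le w.$$

**Lemma A.4 (Sparse instances).** An instance from Theorem A.2 with $h$ vertices can be converted, in randomized polynomial time, into an instance on the same vertices with at most $\Delta h$ edges and maximum degree at most $w$. A YES instance remains satisfiable. For a NO instance, with probability at least $0.9$, every list assignment of size at most $2\rho h$ has more than $2\rho h$ free edges.

**Definition A.5 (Gadget).** A gadget of size $G$ and order $\beta$ consists of $G\times G_0$ matrices $P_c,P'_c$ for $c\in[m]$, and a $G\times(G-2G_0)$ matrix $H$. Their entries are affine functions of $t$ with integer coefficients. For some constant $F\ge1$ and all $t\in(0,1)$, they satisfy two conditions.

- **(G1)** For every $c$, we have $\sigma_{\min}([P_c,P'_c,H])\ge t/F$.
- **(G2)** For all disjoint $A,B\subseteq[m]$ with $|A|+|B|\le w$, there is a vector $y$ with $\|y\|\ge1$ such that
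$$P_c^\top y=0\ \ (c\in A),\qquad (P'_c)^\top y=0\ \ (c\in B),\qquad\|H^\top y\|\le Ft^\beta.$$

Matrices without columns are allowed, and $t^\infty=0$.

**Lemma A.6 (Gadgets).**

1. For each $k\ge0$, there is a gadget of order $k+1$ and size $G\le2\binom{w+k}{k}$. The vector $y$ in (G2) can be taken to have first coordinate $1$.
2. There is a gadget of order $\infty$ with $wG\le e^w$.

From now on, implied constants may depend on $d$, $\rho$ and the gadget, but not on $h$ or $t$. We take $1/t\ge2$ to be an integer.

A *$(\Lambda,\beta)$-reduction* is a randomized map, computable in time $\mathrm{poly}(h,\log(1/t))$, from the instances of Theorem A.2 to rational matrices $X\in\mathbb R^{Kd\times nd}$. We require $\|X\|\ge1$, $n=O(h\log(1/t))$, and the following two properties.

- In the YES case, $\kappa_*\le\Lambda/t$.
- In the NO case, with probability at least $0.8$, every $S$ with $|S|\le\rho K$ has $\sigma_{\min}(X_S)\le\Lambda t^\beta$.

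**Lemma A.7 (Orthonormal rows).** A gadget of order $\beta$ with $wG\le d$ yields a $(\Lambda,\beta)$-reduction with $\Lambda=O(1)$ and $XX^\top=I$.

**Lemma A.8 (General matrices).** If the gadget of Lemma A.6(1) satisfies $wG\le d$, then it yields a $(\Lambda,k+2)$-reduction with $\Lambda=2^{O(h^2)}$.

*Proof of Theorem 5.2.* Take $c=1/(2200C_0)$. If $\rho<1$, no permitted selection has full row rank. Otherwise round $\rho$ up to an integer, after which $w\le g_j(d)/11$.

If $w\le\ln d$, the gadget of order $\infty$ satisfies $wG\le d$, and we use Lemma A.7 for both parts of the theorem.

Suppose that $w>\ln d$. Then $j<w$, because $j\ge w$ would give $g_j(d)\le wd^{1/w}<ew$. The gadget of Lemma A.6(1) with $k=j-1$ satisfies
$$wG\le2w\binom{w+j-1}{j-1}=2j\binom{w+j-1}{j}\le2^j\Big(\frac{2ew}{j}\Big)^j\le d,$$
where the last step uses $4ew\le11w\le jd^{1/j}$. We use Lemma A.7 for part (1), giving $\beta=j$, and Lemma A.8 for part (2), giving $\beta=j+1$.

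In every case we have a $(\Lambda,\beta)$-reduction with $\beta>\alpha$ or $\beta=\infty$. We may take $\Lambda$ to be an integer. Suppose that a $(\rho,\alpha)$-rule exists. Run it on $X$ within its polynomial time bound, and accept exactly when it returns a set $S$ with
$$|S|\le\rho K,\qquad X_SX_S^\top\succ\Lambda^2t^{2\beta}I.$$
This test can be carried out exactly in polynomial time.

A NO instance is accepted with probability at most $0.2$. A YES instance is accepted with probability at least $2/3$ if $\beta=\infty$, or if
$$Cn^C\Lambda^{\alpha+1}t^{\beta-\alpha}<1.$$
For a large integer constant $b$, this inequality holds with $t=(2h)^{-b}$ in Lemma A.7, and with $t=2^{-bh^2}$ in Lemma A.8. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

In particular, part (1) holds even when $\kappa_*$ is promised to be polynomially bounded, with a degree that depends on the rule.

## Appendix B. Proof of the lemmas in Appendix A

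### B.1 Proof of Lemma A.3

Condition on the weights at the start of a round. Draw $T+1$ independent indices $i_0,\dots,i_T$ from the corresponding distribution, and let $S'$ be the set that they form. Score each draw against the set formed by the other $T$ draws. Repeated indices have score zero, so the scores sum to at most
$$\sum_{i\in S'}\operatorname{Tr}(Y_i^\top M_{S'}^+Y_i)=\operatorname{rank}M_{S'}\le r.$$
By exchangeability, each score has mean at most $r/(T+1)$. The expected total weight therefore grows by a factor of at most $1+1/(T+1)$ per round. After $J$ rounds,
$$\mathbb E\sum_i\omega_i\le ne^{J/T}.\tag{B.1}$$

Call a round *bad* if $M_S$ has at least $q+1$ eigenvalues that are at most $\sigma^2/2$. For such a round, put $M=M_{S\cup S_*}\succeq\sigma^2I$. For $i\in S_*\setminus S$ we have $M_{S\cup\{i\}}\preceq M$, and the range of $Y_i$ lies in that of $M_{S\cup\{i\}}$. Adding $\varepsilon I$, inverting, and letting $\varepsilon\downarrow0$ gives
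$$\ell_i(S)\ge\operatorname{Tr}(Y_i^\top M^{-1}Y_i).$$
Consequently,
$$\sum_{i\in S_*}\ell_i(S)\ge\operatorname{Tr}\big(M^{-1/2}(M-M_S)M^{-1/2}\big)\ge\frac{q+1}{2}\ge\frac{2Kr}{T}.$$
For the middle inequality, note that $M-M_S\succeq0$, and that $y^\top(M-M_S)y\ge\frac12y^\top My$ on a subspace of dimension $q+1$. The claim then follows from the Courant–Fischer theorem.

All scores lie in $[0,r]$, and $1+x\ge2^x$ on $[0,1]$. If every round is bad, then $\prod_{i\in S_*}\omega_i\ge2^{2KJ/T}$, so some weight is at least $4^{J/T}$. By (B.1) and Markov's inequality, this has probability at most $n(e/4)^{J/T}\le\delta$. If some round is not bad, the output satisfies (A.1). ∎

### B.2 Proof of Lemma A.4

Sample $\Delta h$ edges independently and uniformly. Delete every sample that has an endpoint of degree greater than $w$. Satisfiability is preserved.

By regularity, each vertex meets a $2/h$ fraction of the original edges. For a given sample, the number of other samples at either fixed endpoint has mean at most $2\Delta$. The sample is therefore deleted with probability at most $4\Delta/w=1/25$. With probability at least $0.92$, at least $\Delta h/2$ samples remain.

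Consider a NO instance, and fix $\mathcal L$ with $|\mathcal L|\le2\rho h$. Call $e=(u,v)$ *covered* if $\pi_e(\mathcal L(u))$ meets $\mathcal L(v)$. Put $b=m^{\gamma/3}$. Vertices with more than $b$ labels meet at most a $4\rho/b$ fraction of the original edges. Choosing a random label from each nonempty list satisfies every other covered edge with probability at least $b^{-2}$. The covered fraction is thus at most
$$4\rho/b+b^2m^{-\gamma}=(4\rho+1)m^{-\gamma/3}\le m^{-\gamma/4},$$
where we used $m\ge2^w$.

The probability that at least $\Delta h/8$ samples are covered is at most
$$2^{\Delta h}m^{-\gamma\Delta h/32}\le2^{C_0\rho h}m^{-5\rho h}.$$
There are at most $(em/(2\rho))^{2\rho h}\le m^{4\rho h}$ choices of $\mathcal L$. A union bound gives failure probability at most $(2^{C_0}/m)^{\rho h}<0.01$.

Finally, the sum of $|\mathcal L(u)|+|\mathcal L(v)|$ over the remaining edges is at most $2\rho hw$. At most $2\rho h$ of these edges violate the size condition. So with probability at least $0.9$, every $\mathcal L$ has at least
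$$\Delta h/2-\Delta h/8-2\rho h>2\rho h$$
free edges. ∎

### B.3 Proof of Lemma A.6

**(1)** For a vector $\nu$ of $w$ nonnegative integers, write $z^\nu=z_1^{\nu_1}\cdots z_w^{\nu_w}$ and $|\nu|=\sum_i\nu_i$. Identify $\mathbb R^G$ with the space of polynomials that has the orthonormal basis
$$\{z^\nu:|\nu|\le k\}\cup\{z_0z^\nu:|\nu|<k\},$$
with the constant monomial listed first. Then $G\le2\binom{w+k}{k}$. Let
$$\varphi_c=z_0+cz_1+\dots+c^wz_w,$$
and define the matrices by their columns:
$$P_c=\big[(\varphi_c+t)z^\nu\big]_{|\nu|<k},\qquad P'_c=\big[\varphi_cz^\nu\big]_{|\nu|<k},\qquad H=\big[tz^\nu\big]_{|\nu|=k}.$$
The matrix $[P_c,P'_c,H]$ is square.

Each $tz^\nu$ with $|\nu|\le k$ is a column of $H$ or of $P_c-P'_c$. For $|\nu|<k$ we also have
$$tz_0z^\nu=t\,(\varphi_cz^\nu)-\sum_{i=1}^wc^i\,(tz_iz^\nu).$$
Thus $[P_c,P'_c,H]N=tI$ for a matrix $N$ whose entries are bounded independently of $t$. This proves (G1).

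For (G2), use polynomial interpolation to choose $\zeta\in\mathbb R^{w+1}$ such that $\sum_{i=0}^w\zeta_ic^i$ equals $-1$ for $c\in A$ and $0$ for $c\in B$. Let $y$ represent evaluation at $t\zeta$, so that $\langle y,p\rangle=p(t\zeta)$. Its first coordinate is $1$.

At the point $t\zeta$, the form $\varphi_c+t$ vanishes for $c\in A$, and $\varphi_c$ vanishes for $c\in B$. Each entry of $H^\top y$ is $t^{k+1}$ times a monomial in $\zeta$. There are finitely many pairs $(A,B)$, so one constant $F$ works for all of them.

**(2)** We follow [10]. Draw $2^ww^2$ independent uniform strings in $\{0,1\}^m$. There are at most $(2m)^w$ ways to prescribe $w$ coordinates, and each prescription is missed with probability at most $e^{-w^2}$. Since $\ln(2m)<w$, some choice of strings realizes all of them.

Append the complements of these strings to obtain $x^1,\dots,x^G$. Then $wG=2^{w+1}w^3\le e^w$. Let $P_c$ have the columns $\mathbf e_i$ with $x^i_c=1$, let $P'_c$ have those with $x^i_c=0$, and let $H$ have no columns. The matrix $[P_c,P'_c]$ is a permutation matrix, which gives (G1). For (G2), take $y=\mathbf e_i$, where $x^i$ is $0$ on $A$ and $1$ on $B$. ∎

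### B.4 Proof of Lemma A.7

**Construction.** Apply Lemma A.4, and give each edge its own copy of $\mathbb R^G$. Form a matrix $Z$ from the following blocks.

- For $u\in U$ and $a\in[m]$, the *label block* $(u,a)$ contains the columns of $P_{\pi_e(a)}$ in copy $e$, for every edge $e$ at $u$.
- For $v\in V$ and $a\in[m]$, the label block $(v,a)$ contains the columns of $P'_a$ in copy $e$, for every edge $e$ at $v$.
- The columns of $H$ in all copies are distributed among $h$ *supply blocks*, with at most $d$ in each.

A label block has at most $wG/2\le d/2$ columns so far, and there are at most $\Delta hG<hd$ supply columns. Fill each block to width $d$ with standard basis vectors in new coordinates. Blocks of the same vertex share these padding vectors, and otherwise the padding vectors are distinct.

One label block per vertex, together with the supply blocks, contains exactly $G$ columns per edge and one column per padding coordinate. Hence $Z$ has $2hd$ rows. We set $K=2h$.

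**Making the rows orthonormal.** Every row and column of $Z$ has $O(1)$ nonzero entries, each of size $O(1)$. Choose an integer constant $L$ such that $L^2$ bounds the absolute row sums of $ZZ^\top$. Then
$$N=t^{-2}(L^2I-ZZ^\top)$$
is an integer, symmetric, diagonally dominant matrix with nonnegative diagonal.

It follows that $N$ is a sum of $O(h)$ terms $b\,vv^\top$, where $v$ is $\mathbf e_i$ or $\mathbf e_i\pm\mathbf e_l$, and $b=O(t^{-2})$ is a nonnegative integer. Every power of two is a sum of at most two squares, so binary expansion writes $b$ as a sum of $O(\log(1/t))$ squares. Thus $N=YY^\top$ for an integer matrix $Y$ with $O(h\log(1/t))$ columns.

Put each column of $tY$ in its own *completion block*, filled out with zero columns. Append these blocks to $Z$ and divide by $L$. The result $X$ satisfies $XX^\top=I$.

**YES case.** Select the supply blocks and the label blocks of a satisfying labeling. Up to permutations, the resulting submatrix of $Z$ is block diagonal, with blocks $[P_c,P'_c,H]$ and an identity. By (G1), $\kappa_*\le LF/t$.

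**NO case.** Assume the conclusion of Lemma A.4, and let $|S|\le2\rho h$. The label blocks in $S$ form a list assignment $\mathcal L$. For each free edge $e=(u,v)$, let $y_e$ be the vector from (G2) for $A=\pi_e(\mathcal L(u))$ and $B=\mathcal L(v)$, placed in copy $e$.

These vectors have disjoint supports, and there are more than $2\rho h$ of them. Since completion blocks have rank at most one, some unit vector $y=\sum_e\theta_ey_e$ is orthogonal to all completion blocks in $S$. It is also orthogonal to all label blocks in $S$ and to all padding vectors. As $\sum_e\theta_e^2\le1$,
$$\|X_S^\top y\|^2\le\sum_e\theta_e^2\|H^\top y_e\|^2\le F^2t^{2\beta}.$$
We may take $\Lambda=LF$. ∎

### B.5 Proof of Lemma A.8

**Construction.** Start from the label and supply blocks of Section B.4, before padding. Let $o_e$ be the first basis vector of copy $e$. Add a new basis vector $f_0$, and a new basis vector $f_x$ for each vertex $x$.

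In an auxiliary space $\mathbb R^{E\times[m]}$, define
$$\chi_{u,a}=\sum_{e\ni u}\mathbf e_{(e,\pi_e(a))}\quad(u\in U),\qquad\chi_{v,a}=-\sum_{e\ni v}\mathbf e_{(e,a)}\quad(v\in V).$$
Let $\Gamma:\mathbb R^{E\times[m]}\to\mathbb R^E$ have independent entries, uniform in $\{1,\dots,200\rho h2^{mh}\}$. Append to each label block $(x,a)$ the column
$$\xi_{x,a}=f_x+\sum_e(\Gamma\chi_{x,a})_e\,o_e.$$
Append to one supply block that is not full the column
$$\xi_0=tf_0+\sum_xf_x.$$

Now pad as before, and call the result $X$. No completion blocks are used. We have added $h+1$ coordinates, and $h+1$ columns to each selection consisting of the supply blocks and one label block per vertex. So $X$ again has $Kd$ rows, with $K=2h$. Also $1\le\|X\|\le2^{O(h)}$.

**YES case.** Let $S_*$ be the selection given by a satisfying labeling $a$. Then $\sum_x\chi_{x,a_x}=0$, so
$$\xi_0-\sum_x\xi_{x,a_x}=tf_0.$$
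For a unit vector $y$, put $\mu=\|X_{S_*}^\top y\|$. By (G1), the part of $y$ in the gadget and padding coordinates has norm at most $F\mu/t$. Furthermore,
$$|\langle y,f_0\rangle|\le(h+1)\mu/t,\qquad|\langle y,f_x\rangle|\le\mu+\|\Gamma\chi_{x,a_x}\|F\mu/t.$$
Hence $1\le2^{O(h)}\mu/t$, and so $\kappa_*\le2^{O(h)}/t$.

**NO case.** Assume the conclusion of Lemma A.4. Fix $\mathcal L$ with $|\mathcal L|\le2\rho h$, and let $\mathcal F$ be its set of free edges. The space
$$\mathcal W=\operatorname{span}\{\chi_{x,a}:(x,a)\in\mathcal L\}$$
has dimension at most $2\rho h<|\mathcal F|$.

The map $\chi\mapsto(\Gamma\chi)_{\mathcal F}$ is injective on $\mathcal W$ unless a fixed maximal minor vanishes. That minor is a nonzero polynomial of degree at most $2\rho h$ in the entries of $\Gamma$. By the Schwartz–Zippel lemma, it vanishes with probability at most $2^{-mh}/100$. So with probability at least $0.99$, injectivity holds for all $\mathcal L$ simultaneously. Assume this event.

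Let $|S|\le2\rho h$, and let $\mathcal L$ be its list assignment. Choose a free edge $e_0=(u_0,v_0)$. Consider the functional that sums the coordinates $(e_0,c)$ over $c\in\pi_{e_0}(\mathcal L(u_0))$. Since $e_0$ is free, its value on $\chi_{x,a}$ is $\mathbf 1\{x=u_0\}$ for every $(x,a)\in\mathcal L$. By injectivity, there is $\theta\in\mathbb R^{\mathcal F}$ with
$$\sum_{e\in\mathcal F}\theta_e(\Gamma\chi_{x,a})_e=\mathbf 1\{x=u_0\}\qquad\text{for all }(x,a)\in\mathcal L.\tag{B.2}$$
This is a consistent system of $O(h)$ equations with integer coefficients of size $2^{O(h)}$. By Cramer's rule, it has a solution with $\|\theta\|\le2^{O(h^2)}$.

Take $y_e$ as in Section B.4, with $\langle y_e,o_e\rangle=1$, and set
$$y=f_0-tf_{u_0}+t\sum_{e\in\mathcal F}\theta_ey_e.$$
Then $\|y\|\ge1$ and $\langle y,\xi_0\rangle=0$. By (B.2), $\langle y,\xi_{x,a}\rangle=0$ for all $(x,a)\in\mathcal L$. By (G2), the only selected columns that can have a nonzero inner product with $y$ are those of $H$. Therefore
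$$\sigma_{\min}(X_S)\le\|X_S^\top y\|\le t\,\|\theta\|\,Ft^{k+1}\le2^{O(h^2)}t^{k+2}.$$
The two events that we assumed hold together with probability at least $0.89$. ∎

## References

[1] A. Damle, V. Minden and L. Ying. Robust and efficient multi-way spectral clustering. arXiv:1609.08251.

[2] Y. Fan, Y. Khoo and Z. Zhao. A spectral method for joint community detection and orthogonal group synchronization. arXiv:2112.13199.

[3] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.

[4] A. Damle, S. Glas, A. Townsend and A. Yu. How to reveal the rank of a matrix? arXiv:2405.04330.

[5] A. Damle. Computing strong rank-revealing factorizations for matrices with orthonormal rows. arXiv:2607.13532.

[6] U. Oswal, S. Jain, K. S. Xu and B. Eriksson. Block CUR: Decomposing matrices using groups of columns. arXiv:1703.06065.

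[7] *Block column subset selection: Understanding greedy volume pivoting.* arXiv:2612.15880.

[8] A. Brown, A. Laddha and M. Singh. Maximizing the minimum eigenvalue in constant dimension. arXiv:2401.14317.

[9] N. Bansal and Y. Xu. Hardness of A/E-design under partition constraints. arXiv:2608.05468.

[10] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM* 41, 1994.

[11] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[12] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 1995.

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[14] B. Laekhanukit. Parameters of two-prover-one-round game and the hardness of connectivity problems. *SODA*, 2014.

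[15] S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. System Sci.* 54, 1997.

[16] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45, 1998.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27, 1998.

[18] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45, 1998.
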